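\documentclass{article}
\usepackage[margin=1.2in,letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\vw}{\boldsymbol{w}}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\vg}{\boldsymbol{g}}
\newcommand{\vp}{\boldsymbol{p}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vz}{\boldsymbol{z}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\FS}[1]{S_{(#1)}}
\newcommand{\alg}{\texttt{apple}}

\title{A Short Proof of the Shifting Regret Bound for\\ Adaptive Polynomial Expansions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Is a growing feature set any harder to analyze than a fixed one? We give a short proof of the theorem of Agarwal, Beygelzimer, Hsu, Langford, and Telgarsky that the last iterate of stochastic gradient descent competes, at rate $1/T$, with a weighted average of shifting comparators. One inequality about running averages reduces the theorem, with its original weights and constant, to the one-line induction used for a fixed optimum. The argument also avoids an incorrect step in the original proof.
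\end{abstract}

\section{Introduction}

When a learner is compared with a moving target, its guarantee usually degrades with the distance that the target travels. Agarwal et al.~\cite{ABHLT14} found an exception. Their algorithm \alg{} adds features while running stochastic gradient descent, and its final iterate competes with a weighted average of comparator values however far the comparators move. Their proof follows the contribution of every comparator through all later rounds, and then arranges for these contributions to cancel. Can the cancellation be seen within a single round?

We show that it can. In round $t$, strong convexity gives a lower bound on the objective over the current features. Up to noise, the gradient step removes at least a $2/(t+1)$ fraction of the learner's excess over this bound. The running average of the comparator values loses at most that fraction of its own excess. Subtracting the two statements eliminates the lower bound, and leaves the usual recursion for a fixed target.

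Section~\ref{sec:setting} states the theorem, and Section~\ref{sec:comparison} compares the argument with the alternatives. The complete proof is in Appendix~\ref{sec:proofs} and invokes no earlier lemma.

\paragraph{Related work.}
The only previous proof of the theorem known to us is the one in~\cite{ABHLT14}. We keep its use of strong convexity and smoothness within one round, and replace everything that comes afterwards. Section~2.2 of that paper also observes that averages move slowly, but uses this only for cumulative regret, noting that a rate for individual iterates does not follow at once. Our key inequality is a one-sided, multiplicative form of their observation, and this form does give the rate.

The ingredients for a fixed optimum are classical. The lower bound on the objective is the inequality of Polyak~\cite{Polyak63}. The scalar recursion is of the kind studied by Chung~\cite{Chung54}, and solving it by induction is standard~\cite[Theorem~4.7]{BCN18}. Short telescoping analyses are due to Lacoste-Julien, Schmidt, and Bach~\cite{LSB12} for averaged iterates, and to Karimi, Nutini, and Schmidt~\cite[Theorem~4]{KNS16} for the last iterate.

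Analyses of general moving targets, whether adversarial~\cite{Zin03} or stochastic~\cite{CDH21,KMD21}, allow the objective itself to change. Their bounds contain a path length or drift term, which the theorem considered here does not.

\section{Learning with a growing feature set}
\label{sec:setting}

This section recalls the algorithm and its guarantee, and explains why the motion of the comparators costs nothing.

\subsection{Algorithm description}

Vectors have one coordinate for each monomial in the base variables, up to some finite degree. We write $\FS{t}$ for the set of features used in round $t$, and also for the subspace of vectors supported on it. Orthogonal projection onto this subspace is denoted by $[\,\cdot\,]_{\FS{t}}$. Starting from $\vw_1=\boldsymbol{0}$, \alg{} receives stochastic gradients $\vg_t$ of an objective $f$ and sets
\begin{equation}
  \vw_{t+1} := \vw_t-\eta_t[\vg_t]_{\FS{t}},
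  \qquad\text{where}\qquad
  \E_t\big([\vg_t]_{\FS{t}}\big)=[\nabla f(\vw_t)]_{\FS{t}}.
  \label{eq:update}
\end{equation}
Here $\E_t$ conditions on the rounds before $t$. At scheduled times, the algorithm multiplies some monomials of large weight by the base variables and adds the products as features. We need only two properties of this rule: $\FS{t}$ is determined before round $t$, and $\FS{t}\subseteq\FS{t+1}$. In particular, $\vw_t\in\FS{t}$.

\subsection{The regret bound for regularized objectives}

The objective and its sampled gradient are
\begin{equation}
  f(\vw):=\E\big[\ell(\ip{\vw}{\vx y})\big]+\frac{\lambda}{2}\|\vw\|^2,
  \qquad
  \vg_t:=\ell'(\ip{\vw_t}{\vx_ty_t})\,\vx_ty_t+\lambda\vw_t,
  \label{eq:objective}
\end{equation}
where the examples $(\vx_t,y_t)$ are independent copies of $(\vx,y)$. Comparators $\vu_t\in\FS{t}$, which may depend on the data, define the \emph{benchmark}
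\begin{equation}
  r_t:=\frac{1}{A_t}\sum_{j=1}^t(j+2)f(\vu_j),
  \qquad
  A_t:=\sum_{j=1}^t(j+2)=\frac{t(t+5)}{2}.
  \label{eq:benchmark}
\end{equation}

\begin{theorem}[{\cite[Theorem~1]{ABHLT14}}]
\label{thm:main}
Suppose that $\ell\geq0$ is convex and twice differentiable with $\max\{|\ell'|,\ell''\}\leq1$, and that $\lambda>0$. Run \alg{} on~\eqref{eq:objective} with $\eta_t:=1/(\lambda(t+1))$, and take any comparators $\vu_t\in\FS{t}$. If $\|\vx_ty_t\|\leq X$ and $\max\{\|\vw_t\|,\|\vu_t\|\}\leq D$ almost surely for all $t$, then every $T\geq1$ satisfies
\[
  \E\left(f(\vw_{T+1})-\frac{\sum_{t=1}^T(t+2)f(\vu_t)}{\sum_{t=1}^T(t+2)}\right)
  \leq\frac{1}{T+1}\cdot\frac{(X^2+\lambda)(X+\lambda D)^2}{2\lambda^2}.
\]
The same holds for any other $\vg_t$ that obeys~\eqref{eq:update} and has norm at most $X+\lambda D$.
\end{theorem}

We have made two conventions of~\cite{ABHLT14} explicit. That paper prints $\ell'$ without the absolute value, and describes the sampled gradient just before the theorem rather than within it. Its proof relies on both conventions when it takes $X+\lambda D$ as the bound on $\|\vg_t\|$. Appendix~\ref{sec:examples} shows that the statement is false if either is simply dropped.

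\subsection{Why the shifts cost nothing}

Let $b$ be a lower bound for $f$ on $\FS{t}$. Since features are never removed, $b$ lies below all of $f(\vu_1),\dots,f(\vu_t)$. However good the newest comparator is, it can therefore lower the benchmark only by diluting the older terms:
\[
  r_t-b\ \geq\ \frac{A_{t-1}}{A_t}\,(r_{t-1}-b).
\]
For a suitable $b$, the gradient step multiplies the learner's excess over $b$ by at most $(t-1)/(t+1)$, apart from a mean-zero term and an $O(1/t^2)$ error. The learner thus keeps pace with the benchmark whenever
\[
  \frac{A_{t-1}}{A_t}\ \geq\ \frac{t-1}{t+1}.
\]
The proof uses nothing else about the weights except that they are positive. It applies equally to the weights $t+2$, to uniform weights, and to the weights $t$, for which the condition holds with equality.

\section{Comparison with other arguments}
\label{sec:comparison}

We consider two baselines: the original proof, and the shortest repair of it that we can assemble from standard techniques.

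\subsection{The original proof}

The proof in~\cite{ABHLT14} fixes the horizon and measures every round against one unspecified number. Each round then leaves a comparator error of unknown sign. An induction carries a sum of these errors, each multiplied by a product of contraction factors. The products are evaluated by cases, and the unspecified number is finally chosen to make the sum vanish. With a moving benchmark there is no comparator error, so the free parameter, the sum, and the products all disappear.

That part of the original proof also contains an index error. The recursion contracts by $(t-1)/(t+1)$, but the induction step records this factor as $t/(t+2)$. The weights $t+2$ arise from the substitution. The error has a real effect: the pathwise inequality from which Theorem~\ref{thm:main} is deduced there is false as printed. Appendix~\ref{sec:further} gives a counterexample and a corrected inequality.

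\subsection{A telescoping repair}

One can instead multiply the one-round inequality by $t(t+1)$ and sum, in the manner of~\cite{LSB12,KNS16}. This produces a benchmark with weights $t$. For a general comparator sequence, that benchmark may lie on either side of $r_T$, so a second argument is needed. One replaces the comparators by minimizers over the feature sets, notes that their values are nonincreasing, and changes the weights using Chebyshev's sum inequality or summation by parts.

Our proof needs neither the auxiliary comparators nor the change of weights. It works with the given benchmark throughout, and the second argument is replaced by dropping one nonnegative term from an average.

\begin{thebibliography}{10}

\bibitem{ABHLT14}
Alekh Agarwal, Alina Beygelzimer, Daniel Hsu, John Langford, and Matus Telgarsky.
\newblock Scalable nonlinear learning with adaptive polynomial expansions.
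\newblock In {\em Advances in Neural Information Processing Systems 27}, 2014.
\newblock We refer to the version {\tt arXiv:1410.0440}.

\bibitem{Azuma67}
Kazuoki Azuma.
\newblock Weighted sums of certain dependent random variables.
\newblock {\em T\^ohoku Mathematical Journal}, 19(3):357--367, 1967.

\bibitem{BCN18}
L\'eon Bottou, Frank~E. Curtis, and Jorge Nocedal.
\newblock Optimization methods for large-scale machine learning.
\newblock {\em SIAM Review}, 60(2):223--311, 2018.

\bibitem{Chung54}
Kai~Lai Chung.
\newblock On a stochastic approximation method.
\newblock {\em Annals of Mathematical Statistics}, 25(3):463--483, 1954.

\bibitem{CDH21}
Joshua Cutler, Dmitriy Drusvyatskiy, and Zaid Harchaoui.
\newblock Stochastic optimization under distributional drift.
\newblock 2021. {\tt arXiv:2108.07356}.

\bibitem{KNS16}
Hamed Karimi, Julie Nutini, and Mark Schmidt.
\newblock Linear convergence of gradient and proximal-gradient methods under the {P}olyak-{\L}ojasiewicz condition.
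\newblock In {\em ECML PKDD}, 2016. {\tt arXiv:1608.04636}.

\bibitem{KMD21}
Seunghyun Kim, Liam Madden, and Emiliano Dall'Anese.
\newblock Online stochastic gradient methods under sub-{W}eibull noise and the {P}olyak-{\L}ojasiewicz condition.
\newblock 2021. {\tt arXiv:2108.03285}.

\bibitem{LSB12}
Simon Lacoste-Julien, Mark Schmidt, and Francis Bach.
\newblock A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method.
\newblock 2012. {\tt arXiv:1212.2002}.

\bibitem{Polyak63}
Boris~T. Polyak.
\newblock Gradient methods for minimizing functionals.
\newblock {\em Zh. Vychisl. Mat. Mat. Fiz.}, 3(4):643--653, 1963.

\bibitem{Zin03}
Martin Zinkevich.
\newblock Online convex programming and generalized infinitesimal gradient ascent.
\newblock In {\em ICML}, 2003.

\end{thebibliography}

\appendix

\section{Proofs}
\label{sec:proofs}

As in~\cite{ABHLT14}, we first treat any differentiable $f$ that is $\lambda$-strongly convex and $\beta$-smooth, meaning that for all $\vv$ and $\vw$,
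\begin{equation}
  \frac{\lambda}{2}\|\vv-\vw\|^2
  \leq f(\vv)-f(\vw)-\ip{\nabla f(\vw)}{\vv-\vw}
  \leq\frac{\beta}{2}\|\vv-\vw\|^2.
  \label{eq:curvature}
\end{equation}

\begin{theorem}
\label{thm:general}
Suppose that $f$ satisfies~\eqref{eq:curvature} with $\lambda>0$, and that $\FS{1}\subseteq\FS{2}\subseteq\cdots$ are subspaces, with $\FS{t}$ determined before round $t$. Run~\eqref{eq:update} from a fixed $\vw_1\in\FS{1}$ with $\eta_t:=1/(\lambda(t+1))$, and assume that $\|[\vg_t]_{\FS{t}}\|\leq G$ almost surely. Then for all comparators $\vu_t\in\FS{t}$ and all $T\geq1$, the benchmark~\eqref{eq:benchmark} satisfies
\[
  \E\big(f(\vw_{T+1})-r_T\big)\leq\frac{c}{T+1},
  \qquad\text{where } c:=\frac{\beta G^2}{2\lambda^2}.
\]
\end{theorem}

Each iterate is a bounded random vector and $f$ is bounded below. We may therefore assume that $f(\vu_1),\dots,f(\vu_T)$ are integrable, since otherwise the left side is $-\infty$. We put $r_0:=0$; this value is only ever multiplied by zero.

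\begin{proof}[Proof of Theorem~\ref{thm:general}]
Fix $t\geq1$, and set
\[
  \vp:=[\nabla f(\vw_t)]_{\FS{t}},
  \qquad
  b:=f(\vw_t)-\frac{\|\vp\|^2}{2\lambda},
  \qquad
  \xi_t:=\ip{\vp}{\vp-[\vg_t]_{\FS{t}}}.
\]
For $j\leq t$ we have $\vu_j-\vw_t\in\FS{t}$, so strong convexity gives
\[
  f(\vu_j)
  \geq f(\vw_t)+\ip{\vp}{\vu_j-\vw_t}+\frac{\lambda}{2}\|\vu_j-\vw_t\|^2
  = b+\frac{\|\vp+\lambda(\vu_j-\vw_t)\|^2}{2\lambda}
  \geq b.
\]
Thus $r_t-b$ is a weighted average of nonnegative terms. Dropping the last term, and using $\frac{A_{t-1}}{A_t}=\frac{t-1}{t}\cdot\frac{t+4}{t+5}\geq\frac{t-1}{t}\cdot\frac{t}{t+1}$,
\begin{equation}
  r_t-b\ \geq\ \frac{A_{t-1}}{A_t}\,(r_{t-1}-b)\ \geq\ \frac{t-1}{t+1}\,(r_{t-1}-b).
  \label{eq:slow}
\end{equation}
Smoothness gives $f(\vw_{t+1})\leq f(\vw_t)-\eta_t\|\vp\|^2+\eta_t\xi_t+\beta\eta_t^2G^2/2$. Since $\eta_t\|\vp\|^2=\frac{2}{t+1}(f(\vw_t)-b)$, this reads
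\begin{equation}
  f(\vw_{t+1})-b\ \leq\ \frac{t-1}{t+1}\,\big(f(\vw_t)-b\big)+\eta_t\xi_t+\frac{c}{(t+1)^2}.
  \label{eq:fast}
\end{equation}
Subtracting~\eqref{eq:slow} from~\eqref{eq:fast} cancels $b$, so the gap $\Delta_t:=f(\vw_{t+1})-r_t$ obeys
\begin{equation}
  \Delta_t\ \leq\ \frac{t-1}{t+1}\,\Delta_{t-1}+\eta_t\xi_t+\frac{c}{(t+1)^2}.
  \label{eq:recursion}
\end{equation}
By~\eqref{eq:update}, $\E_t\xi_t=0$. Hence $\E\Delta_1\leq c/4\leq c/2$, and by induction, for $t\geq2$,
\[
  \E\Delta_t\ \leq\ \frac{t-1}{t+1}\cdot\frac{c}{t}+\frac{c}{t(t+1)}\ =\ \frac{c}{t+1}.
  \qedhere
\]
\end{proof}

It remains to identify $\beta$ and $G$ for the regularized objective.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\vz:=\vx y$, so that $\|\vz\|\leq X$ almost surely. The function $\vw\mapsto\ell(\ip{\vw}{\vz})+\lambda\|\vw\|^2/2$ has Hessian $\ell''(\ip{\vw}{\vz})\vz\vz^\top+\lambda I$, whose eigenvalues lie in $[\lambda,X^2+\lambda]$. By Taylor's theorem it satisfies~\eqref{eq:curvature} with $\beta=X^2+\lambda$. So does its expectation $f$, because the bound $\|\ell'(\ip{\vw}{\vz})\vz\|\leq X$ permits differentiation under the expectation. For the same reason the sampled gradient is unbiased, and $\|\vg_t\|\leq X+\lambda D$. Apply Theorem~\ref{thm:general} with $G=X+\lambda D$.
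\end{proof}

\section{Further technical material}
\label{sec:further}

This appendix is not needed for the proof. It recovers the deviation bound that accompanies the theorem in~\cite{ABHLT14}, and justifies our remarks on the printed statements.

\subsection{The deviation bound}

Multiplying~\eqref{eq:recursion} by $t(t+1)$ gives $t(t+1)\Delta_t\leq(t-1)t\Delta_{t-1}+t\xi_t/\lambda+c$. Summing as in~\cite{LSB12}, we obtain
\begin{equation}
  f(\vw_{T+1})-r_T\leq\frac{1}{T+1}\left(\frac{\beta G^2}{2\lambda^2}+\frac1\lambda\sum_{t=1}^T\frac{t}{T}\,\xi_t\right).
  \label{eq:pathwise}
\end{equation}
No expectation was taken, so~\eqref{eq:pathwise} also holds with $G$ replaced by the realized value of $\max_{t\leq T}\|\vg_t\|$.

When $G$ is an almost sure bound, Jensen's inequality gives $\|\vp\|\leq G$, and so $|\xi_t|\leq2G^2$. The Azuma--Hoeffding inequality~\cite{Azuma67} says that a sum of $T$ martingale differences, each at most $B$ in absolute value, exceeds $B\sqrt{2T\ln(1/\delta)}$ with probability at most $\delta$. The sum in~\eqref{eq:pathwise} therefore has mean zero, and is at most $4G^2\sqrt{T\ln(1/\delta)}$ with probability at least $1-\delta$.

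This is~\cite[Theorem~2]{ABHLT14}, with the coefficient $(t+2)/(T+2)$ of $\xi_t$ corrected to $t/T$. The benchmark and the resulting bounds, both in expectation and with high probability, are unchanged.

\subsection{Three examples}
\label{sec:examples}

Each example has a single feature that is never expanded, with $\lambda=1$, $w_1=0$, and $u_t=0$.

\paragraph{The bound on $\ell'$ must be two-sided.}
Let $\ell(s):=(s-6)^2/2$ for $s\leq6$ and $\ell(s):=\ln\cosh(s-6)$ for $s\geq6$. This loss is nonnegative, convex, and twice differentiable, with $\max\{\ell',\ell''\}\leq1$. Let $z_t:=x_ty_t$ be a uniform random sign, so that $X=1$. While $|w_t|\leq3$, the sampled gradient gives
\[
  w_{t+1}=\frac{t-1}{t+1}\,w_t+\frac{2}{t+1}\cdot3z_t,
\]
so $D=3$ is valid for all $t$. On $[-3,3]$ we have $f(w)=18+w^2$. At $T=1$ the left side of Theorem~\ref{thm:main} is $9$, and the right side is $8$.

\paragraph{Unbiasedness alone is not enough.}
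Let $\ell=0$ and $xy=0$, so that $f(w)=w^2/2$ and $X=0$. Take $g_1=\pm2$ with equal probabilities, and exact gradients afterwards. Then $D=1$ is valid. At $T=1$ the left side is $1/2$, and the right side is $1/4$.

\paragraph{The deviation coefficients need correcting.}
Let $f(w)=w^2/2$. If $|w_t|\leq1/2$, take $g_t=\pm1$ with probabilities $(1\pm w_t)/2$; otherwise take $g_t=w_t$. These gradients are unbiased and $|w_t|\leq1$ always, so $\beta=G=1$.

Consider the path on which $g_t=\operatorname{sign}(w_t)$ for all $t\leq T$, where $\operatorname{sign}(0):=1$. By induction, $|w_{t+1}|=\big||w_t|-\frac{1}{t+1}\big|\leq\frac{1}{t+1}$. The path thus stays in $[-1/2,1/2]$, has positive probability, and satisfies $\sum_{t\leq T}w_t^2<1$. Along it,
\[
  w_{t+1}^2=\frac{t-1}{t+1}\,w_t^2+\frac{2\xi_t}{t+1}+\frac{1}{(t+1)^2}.
\]
Multiply by $(t+1)(t+2)$, use $(t-1)(t+2)=t(t+1)-2$, and sum to get
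\[
  (T+1)(T+2)\,w_{T+1}^2-2\sum_{t=1}^T(t+2)\xi_t
  =T+\sum_{t=1}^T\frac{1}{t+1}-2\sum_{t=1}^Tw_t^2.
\]
With $(t+2)/(T+2)$ in place of $t/T$, inequality~\eqref{eq:pathwise} would assert that the left side is at most $T+2$. This fails for all large $T$, because the harmonic series diverges.

\end{document}
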